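# How many nodes of a random network can be controlled with unilateral inputs?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network with Gaussian weights is almost surely controllable from any one of its nodes, provided that the input can change sign. We determine how many nodes remain controllable when it cannot. Consider an undirected network of $n$ nodes drawn from the Gaussian orthogonal ensemble (GOE), with a fixed number $m$ of unilateral inputs acting on distinct nodes. We prove that, under the best placement of the inputs, the largest controllable node subset has $(8m/(3\pi^2)+o(1))\ln^2 n$ nodes with high probability. For a single input we prove two further results. The bound $O(\ln^2 n)$ holds with high probability for every undirected network of bounded norm after a GOE perturbation of inverse polynomial size. In a directed network with independent standard Gaussian weights, the optimum is instead $n^{1/4+o(1)}$.

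## I. Introduction

Power grids, gene regulatory circuits and groups of autonomous agents are network dynamical systems in which only a few nodes can be actuated. Research on their controllability has established that (i) the number of inputs needed depends on the interconnections [2], (ii) few inputs may require a very large energy [3], and (iii) it is often enough to steer a subset of the nodes [4]. Random networks are the usual benchmark, and for dense ones the picture is optimistic: a single unconstrained input typically controls the whole network [5], [6].

Many actuators, however, can only push, pull, activate or inhibit. Complete controllability under such *unilateral* inputs was characterized in [7], [8], and the placement of inputs that achieves it was studied in [9]. Conditions for output controllability were given in [10]. Ancona et al. [1] then posed the partial controllability problem: place $m$ unilateral inputs so as to control as many nodes as possible. They proposed a heuristic, and observed that the number of controllable nodes can exceed the dimension of the largest reachable subspace.

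We are not aware of any result giving the value of this optimum, or its order of magnitude, for large random networks. The polyhedral description of the reachable cone in [1, Theorem 1] would imply that one input controls $n-1$ nodes of a Gaussian undirected network. In that setting the description is only an outer bound, as the sample network in Section V shows, and we do not use it. The true value is exponentially smaller.

Let $N_m(A)$ be the optimum for the weight matrix $A$, with the inputs on distinct nodes. We prove that, with high probability,

- $N_m(A)=\big(\frac{8m}{3\pi^2}+o(1)\big)\ln^2n$ when $A$ is a GOE matrix and $m$ is fixed (Theorem 1);
- $N_1(A)=O(\ln^2n)$ when $A$ is any symmetric matrix of norm at most one plus a GOE perturbation of inverse polynomial size (Theorem 2);
- $N_1(A)=n^{1/4+o(1)}$ when $A$ has independent, identically distributed, centered Gaussian entries (Theorem 3).

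Our approach is to view the reachable cone as a thin, randomly rotated cone. Conic integral geometry describes when one random projection of a cone is onto [11], [12]. Here we need the best of all the coordinate projections, which depends on the dimensions of the cone down to scale $n^{-2}$. We estimate them by rational interpolation at geometric points, an idea of Newman [13] that is related to the singular value bounds of [14], and by a Szegő-type determinant inequality. The perturbation model of Theorem 2 is that of smoothed analysis [15].

## II. Preliminaries

We write $e_i$ for the standard basis vectors, $\mathcal X_S$ for the span of $\{e_i:i\in S\}$, and $P_S$ for the orthogonal projection onto $\mathcal X_S$. The Euclidean unit ball is $\mathbb B$. A *certificate* for a set $X\subset\mathbb R^n$ is a nonzero $y$ such that $y^Tx\ge0$ for all $x\in X$.

"With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$. Positive constants $c,C$ may change from line to line and depend on fixed parameters, but not on $n$. Throughout, $n$ is large and
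$$q=\lceil\ln^{3/2}n\rceil .$$

A *real Ginibre* matrix has independent $\mathcal N(0,1/n)$ entries. A *GOE* matrix is symmetric, with independent $\mathcal N(0,(1+\delta_{ij})/n)$ entries for $i\le j$. Its eigenvalues are $\lambda_1>\dots>\lambda_n$. Its unit eigenvectors $r_i$, taken with random signs, form a Haar orthogonal matrix independent of the eigenvalues. We use two known facts on the GOE.

**(F1)** [16] For fixed $\eta>0$, w.h.p. $\|A\|\le2+n^{-2/3+\eta}$, and the number of eigenvalues in every interval $I$ is within $n^\eta$ of $\frac n{2\pi}\int_I\sqrt{(4-x^2)_+}\,dx$.

**(F2)** [17, Remark 9] For $k=q$ and $k=2q$, we have $(2-\lambda_k)/(3\pi k/2n)^{2/3}\to1$ in probability.

Consequently, for fixed $\varepsilon>0$, w.h.p. $\lambda_{\lfloor n/4\rfloor}-\lambda_{\lceil n/2\rceil}\ge1/2$ and
$$\lambda_1-\lambda_i\le n^{\varepsilon}(i/n)^{2/3}\ \text{ for all } i,\qquad \lambda_q-\lambda_i\ge n^{-\varepsilon}(i/n)^{2/3}\ \text{ for } i>2q. \tag{1}$$
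The last bound follows from (F2) when $i\le n^\varepsilon$, and from (F1) and (F2) otherwise. The others follow from (F1).

## III. Problem formulation

Consider the network
$$\dot x(t)=Ax(t)+Bu(t),\qquad A\in\mathbb R^{n\times n},\quad B=[b_1,\dots,b_m].$$

**Assumption 1.** The input is piecewise continuous and nonnegative. Each $b_j$ has the form $\pm e_i$, and the $m$ driver nodes are distinct. Their set is denoted by $D$.

**Definition 1.** A node subset $S$ is *unilaterally controllable*, or simply *controllable*, if from every initial state $P_Sx$ can be steered to every point of $\mathcal X_S$ in finite time.

We study
$$N_m(A)=\max\{|S|:\ S\text{ is controllable for some }B\text{ as in Assumption 1}\}.$$
For $m=1$ this is exactly the problem of [1]. For $m\ge2$ we exclude opposite inputs on the same node. Such a pair is an unconstrained input, which almost surely controls all $n$ nodes in both ensembles.

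Let $\mathcal C(A,B)$ be the closed convex cone generated by the vectors $e^{At}b_j$, $t\ge0$. It does not change if a multiple of the identity is added to $A$. The following duality is standard (cf. [8], [10]).

**Lemma 1.** *The following are equivalent: (i) $S$ is controllable; (ii) $P_S\,\mathcal C(A,B)=\mathcal X_S$; (iii) $\mathcal X_S$ contains no certificate for $\mathcal C(A,B)$.*

*Proof.* The states reachable from the origin form a convex cone $K$, because an input can be preceded by a zero input. Short pulses show that the closure of $K$ is $\mathcal C(A,B)$. A convex cone in $\mathcal X_S$ is either the whole space or lies in a closed half-space. Hence (ii), (iii) and $P_SK=\mathcal X_S$ are equivalent, and they follow from (i).

Conversely, if $P_SK=\mathcal X_S$, the targets $\pm e_i$, $i\in S$, are reached at a common time. Then all targets are reached at that time, so any free response can be offset. ∎

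Subsets of controllable sets are controllable. To bound $N_m$ from above, it therefore suffices to consider sets disjoint from $D$, at the cost of adding $m$.

## IV. Node subsets and randomly rotated cones

Fix $B$, and let $O$ be Haar distributed among the orthogonal matrices that fix $\mathcal X_D$ pointwise. In both ensembles $OAO^T$ has the law of $A$, and
$$\mathcal C(OAO^T,B)=O\,\mathcal C(A,B).$$
The rotation preserves the eigenvalues, the eigenvector condition number and the eigenvector entries at the driver nodes. We may thus fix an $A$ satisfying conditions on these quantities, and use only the randomness of $O$.

A set $S$ disjoint from $D$ is controllable for $OAO^T$ exactly when $O^T\mathcal X_S$ contains no certificate for $\mathcal C(A,B)$. For any subspace $F\supset\mathcal X_D$, the intersection $O^T\mathcal X_S\cap F^\perp$ is a uniformly distributed subspace of $F^\perp$, of dimension at least $|S|-\dim F$.

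### A. Thin cones have certificates

**Lemma 2.** *Let $X\subset\mathbb R^n$, let $F$ be a subspace, and let $v\in F^\perp$ with $0<\|v\|\le1$. Let $p\ge1$, and suppose that for each $d=0,\dots,p$ there are $\delta_d>0$ and a subspace $E_d$ of dimension at most $d$ such that*
$$\operatorname{dist}(x,F+E_d)\le\delta_d\,v^Tx\qquad\text{for all }x\in X. \tag{2}$$
*Then, for every $\tau>0$, the probability that a uniform $k$-dimensional subspace of $F^\perp$ contains no certificate for $X$ is at most*
$$\tau^k\exp\Big(\frac{n\delta_p^2}{\tau^2}\Big)\prod_{d=0}^{p-1}\Big(1+\frac{\sqrt{2p}\,\delta_d}{\tau}\Big).$$

*Proof.* Projecting onto $F^\perp$ and normalizing $v$, we may assume $F=\{0\}$ and $\|v\|=1$. By (2) with $d=0$, every nonzero $x\in X$ can be rescaled to $v+w$ with $w\perp v$. Let $W$ be the set of these $w$. After projecting each $E_d$ onto $v^\perp$, the set $W$ lies within $\delta_d$ of $E_d$.

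Let $W'$ be the closed symmetric convex hull of the projection of $W$ onto $E_p$. John's theorem gives a centered ellipsoid with $\mathcal E\subset W'\subset\sqrt p\,\mathcal E$. Since $\mathcal E$ lies within $\delta_d$ of a subspace of dimension at most $d$, its $(d+1)$-th semiaxis is at most $\delta_d$. Hence $W\subset M\mathbb B$ for a matrix $M$ with $M^Tv=0$. Its singular values consist of numbers bounded by $\sqrt{2p}\,\delta_d$, $d<p$, and at most $n$ further numbers equal to $\sqrt2\,\delta_p$.

Represent the random subspace as the row space of a standard Gaussian matrix $G$ with $k$ rows. If $Gv\notin GM\mathbb B$, separation gives $\xi$ with $\xi^TGv>\|M^TG^T\xi\|$. Then $G^T\xi$ is a certificate.

The vector $Gv$ is standard Gaussian and independent of $GM$. Let $\Sigma_k$ be the $k$-th elementary symmetric function of the squared singular values $s_i^2$ of $M$. The Cauchy–Binet formula gives $\mathbb E\det(GMM^TG^T)=k!\,\Sigma_k$. Therefore
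$$\mathbb P(Gv\in GM\mathbb B)\le(2\pi)^{-k/2}\,\mathbb E\operatorname{vol}(GM\mathbb B)\le\frac{\sqrt{k!\,\Sigma_k}}{2^{k/2}\,\Gamma(k/2+1)}\le\sqrt{\Sigma_k}.$$
Finally, $\Sigma_k\le\tau^{2k}\prod_i(1+s_i^2/\tau^2)$. ∎

### B. Cones of large volume project onto many nodes

**Lemma 3.** *Fix $\varepsilon\in(0,1)$. Let $X$ be an $N\times p$ matrix with $p\le\ln^3N$, columns of norm at most one, and singular values $s_0\ge\dots\ge s_{p-1}$. Suppose that $1\le k<p$ and*
$$s_1\cdots s_k\ge N^{-(1-\varepsilon)k}.$$
*If $O$ is Haar orthogonal, then with probability $1-o(1)$, uniformly in $X$, some set $S$ of size $k$ satisfies $P_SOX\mathbb R^p_{\ge0}=\mathcal X_S$.*

*Proof.* *Reduction to a box.* The cone $X\mathbb R^p_{\ge0}$ contains $x_0+X\mathbb B$, where $x_0$ is the sum of the columns and $\|x_0\|\le p$. If $x_0=0$, the cone is the range of $X$, and we replace $x_0$ by a unit vector of that range.

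By interlacing, $X\mathbb B\cap x_0^\perp$ has semiaxes at least $s_1,\dots,s_k$, along orthonormal vectors $f_1,\dots,f_k$. Set $f_0=x_0/\|x_0\|$, $a_j=s_j/p^3$, and
$$\mathcal K_\rho=\{z\in\mathbb R^{k+1}:|z_j|\le\rho\,a_jz_0,\ j=1,\dots,k\}.$$
The cone then contains $[f_0,\dots,f_k]\mathcal K_2$. Moreover,
$$\sum_ja_j^2\le\frac1{k+1},\qquad a_1\cdots a_j\ge(p^3N^{1-\varepsilon})^{-j}\quad(1\le j\le k). \tag{3}$$

We can realize $Q=O[f_0,\dots,f_k]$ through the QR factorization $G/\sqrt N=QR$ of a standard Gaussian $N\times(k+1)$ matrix. W.h.p. all entries of $R-I$ have modulus at most $N^{-1/3}$. Since $R$ is upper triangular and the $a_j$ decrease, this implies $R\mathcal K_1\subset\mathcal K_2$, and so $G\mathcal K_1\subset Q\mathcal K_2$.

Call a set of $k$ rows of $G$ *good* if its kernel, which is almost surely a line, meets the interior of $\mathcal K_1$. Good rows map $\mathcal K_1$ onto $\mathbb R^k$. It thus suffices to show that the number $Y$ of good sets is positive w.h.p.

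*First moment.* The kernel is a uniform line. Writing it as the span of $(1,z)$, the vector $z$ has density
$$\Gamma\big(\tfrac{k+1}2\big)\,\pi^{-(k+1)/2}\,(1+\|z\|^2)^{-(k+1)/2}.$$
By (3), this density varies by a factor less than two on the box $\prod_j[-a_j,a_j]$. Hence a set is good with probability $\pi_0\ge C^{-k}a_1\cdots a_k$.

*Second moment.* Suppose that two sets share $j$ rows, with $1\le j<k$. Their kernels are independent uniform lines in a uniform subspace of dimension $k+1-j$. Their joint law is rotation invariant, and their angle $\theta$ has density proportional to $\sin^{k-1-j}\theta$. For independent lines the density is proportional to $\sin^{k-1}\theta$. The ratio of the two joint laws is therefore at most $\sin^{-j}\theta$.

For $z,z'$ in the box, $\sin\theta\ge\|z-z'\|/2$. So both sets are good with probability at most $\pi_0^2\,2^j\,\mathbb E\|z-z'\|^{-j}$, where $z,z'$ are independent and conditioned to lie in the box. For every $l\le k$,
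$$\mathbb P(\|z-z'\|\le\rho)\le\frac{2\rho^l}{a_1\cdots a_l}.$$
Use $l=j+1$ for $\rho\le a_{j+1}$ and $l=j$ for $a_{j+1}<\rho\le1$. Integrating, and noting that $a_k\ge N^{-2k}$, we get
$$\mathbb E\|z-z'\|^{-j}\le1+\frac{2j\,(1+\ln(1/a_{j+1}))}{a_1\cdots a_j}\le\frac{Ck^2\ln N}{a_1\cdots a_j}.$$

Disjoint sets are independent, and identical sets contribute $\pi_0\le\pi_0^2C^k/(a_1\cdots a_k)$. The fraction of pairs sharing $j$ rows is at most $(k^2/N)^j$. By (3),
$$\frac{\mathbb EY^2}{(\mathbb EY)^2}\le1+k^2\ln N\sum_{j=1}^k\big(Ck^2p^3N^{-\varepsilon}\big)^j=1+o(1).$$
Hence $Y>0$ w.h.p. ∎

### C. Approximating the impulse response

**Lemma 4.** *Let $\xi_1,\dots,\xi_d>0$ and $0<\theta\le1/(2d)$. Let $\mathcal L$ be the boundary of the sector $|\arg w|<\pi/2-\theta$, and set*
$$\Phi(z)=\prod_{l=1}^d\frac{z-\xi_l}{z+\xi_l},\qquad g_l(z)=\frac{z^{l-1}}{\prod_i(z+\xi_i)}.$$
*For every $t>0$ there are real $c_l(t)$ such that, for $z$ in the sector, the error $\Delta(z,t)=|e^{-zt}-\sum_lc_l(t)g_l(z)|$ satisfies*
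$$\Delta(z,t)\le C|\Phi(z)|\int_{\mathcal L}\frac{e^{-t|w|\sin\theta}}{|w-z|}\,|dw|. \tag{4}$$
*Moreover, given $\varepsilon\in(0,1)$ and $0<z_-<z_+$, the $\xi_l$ can be chosen so that, for $z\in[z_-,z_+]$ and $t>0$,*
$$\Delta(z,t)\le Cd\,(zt)^{-3/4}\exp\Big(-\frac{(1-\varepsilon)\pi^2d}{2\ln(z_+/z_-)+C}\Big), \tag{5}$$
*where $C$ depends only on $\varepsilon$.*

*Proof.* In Cauchy's formula $e^{-zt}=\frac1{2\pi\mathrm i}\int_{\mathcal L}\frac{e^{-wt}}{w-z}\,dw$, write
$$\frac1{w-z}=\frac{1-\Phi(z)/\Phi(w)}{w-z}+\frac{\Phi(z)}{\Phi(w)(w-z)}.$$
As a function of $z$, the first term is a combination of the $g_l$. Its integral has real coefficients by symmetry. On $\mathcal L$ we have $|\Phi(w)|^{-2}\le\big(\frac{1+\sin\theta}{1-\sin\theta}\big)^d\le C$, which proves (4).

Take $\theta=1/(2d)$. For $z>0$ and $w\in\mathcal L$ we have $|w-z|\ge cz^{3/4}|w|^{1/4}$, so the integral in (4) is at most $Cd(zt)^{-3/4}$.

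Split $[\ln z_--R,\ln z_++R]$ into $d$ intervals of equal length $h$, and let the $\ln\xi_l$ be their midpoints. The function $\chi(s)=-\ln\tanh(s/2)$ is decreasing, and $\int_0^\infty\chi=\pi^2/4$. For $h\le R$ and $z\in[z_-,z_+]$,
$$-\ln|\Phi(z)|=\sum_l\chi(|\ln z-\ln\xi_l|)\ge\frac2h\int_h^R\chi .$$
For suitable $R$ and $h_0$ depending only on $\varepsilon$, this is at least $(1-\varepsilon)\pi^2/(2h)$ whenever $h\le h_0$. For $h>h_0$, use $|\Phi(z)|\le1$ and enlarge $C$. ∎

## V. The number of unilaterally controllable nodes

### A. Random undirected networks

**Theorem 1.** *Fix $m\ge1$, and let $A$ be an $n\times n$ GOE matrix. Under Assumption 1,*
$$\frac{N_m(A)}{\ln^2n}\longrightarrow\frac{8m}{3\pi^2}\qquad\text{in probability.}$$

*Proof.* Fix a small $\varepsilon>0$.

**Step 1. The modes seen from the driver nodes.**

Set $\beta_i=\sqrt n\,B^Tr_i\in\mathbb R^m$. We say that $i$ has *type $0$* if $\beta_i\in[1,2]^m$. It has *type $l$*, for $1\le l\le m$, if the $l$-th entry of $\beta_i$ lies in $[1,2]$ and the others lie in $[0,1/(4m)]$. W.h.p., for all $B$ simultaneously,

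- all entries of all the $\beta_i$ have modulus at most $\ln n$;
- any $q$ consecutive indices include an index of each type.

The first claim is the Gaussian tail bound for coordinates of a uniform unit vector. For the second, the matrix with rows $\beta_i^T$ has the law of $G(G^TG/n)^{-1/2}$, with $G$ a standard Gaussian $n\times m$ matrix. Outside an event of probability $e^{-cn}$, an index has a prescribed type whenever its row of $G$ lies in a fixed small ball. Any $q$ rows all miss this ball with probability at most $e^{-cq}$. A union bound over the at most $(2n)^m$ matrices $B$, the positions and the types proves the claim.

From now on, $A$ satisfies these properties for the $B$ under consideration, together with (F1) for $\eta=\varepsilon$ and the consequences of (F1) and (F2) in Section II.

**Step 2. Upper bound.**

*Construction of $v$.* Split the indices into consecutive blocks of length $q$. For each $\kappa\in\{1,3,4,\dots,\lfloor n/(4q)\rfloor\}$, choose an index $i_\kappa$ of type $0$ in block $\kappa$. Assign to $\kappa$ its own block of indices larger than $n/2$, and choose there indices $i_{\kappa,1},\dots,i_{\kappa,m}$ of types $1,\dots,m$. Then
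$$\beta_{i_\kappa}=\sum_l\gamma_{\kappa,l}\,\beta_{i_{\kappa,l}}\qquad\text{with }0\le\gamma_{\kappa,l}\le3.$$
Indeed, after dividing the columns by their diagonal entries, this system reads $(I+E)\gamma=\beta_{i_\kappa}$ with $\|E\|_\infty\le1/4$. Thus $\|\gamma\|_\infty\le8/3$, and every entry of $\gamma$ is at least $1-2/3$.

The vectors $v_\kappa=r_{i_\kappa}-\sum_l\gamma_{\kappa,l}r_{i_{\kappa,l}}$ are mutually orthogonal, have bounded norm, and satisfy $B^Tv_\kappa=0$. All the $\beta$'s involved are nonnegative, and $\lambda_{i_{\kappa,l}}\le\lambda_{i_\kappa}-1/2$. Hence
$$v_\kappa^Te^{At}b_j\ge n^{-1/2}e^{\lambda_{i_\kappa}t}(1-e^{-t/2}).$$

Define
$$v=\frac1{\ln n}\sum_\kappa\frac{v_\kappa}{\sqrt\kappa},\qquad z_i=\lambda_{i_1}-\lambda_i,\qquad x_j(t)=e^{(A-\lambda_{i_1}I)t}b_j,$$
so that $\|v\|\le1$. By (1), we have $z_{i_\kappa}t\le1$ for all $\kappa\le n^{1-3\varepsilon/2}\max(t,1)^{-3/2}/q$, and also for $\kappa=1$. Summing over these $\kappa$ gives
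$$v^Tx_j(t)\ge n^{-\varepsilon}\varphi(t),\qquad \varphi(t)=\begin{cases}t,&t\le1,\\ n^{-1/2}+t^{-3/4},&t>1.\end{cases} \tag{6}$$
Let $F$ be spanned by $\mathcal X_D$ and the $r_i$ with $i\le2q$, $i\ne i_1$. Then $v\perp F$ and $\dim F\le2q+m$.

*Verification of (2).* For $t\le1$, we have $\operatorname{dist}(x_j(t),F)\le Ct$. By Taylor's formula, the distance drops below $n^{-10}t$ once $Ab_j,\dots,A^qb_j$ are added to $F$.

For $t>1$, modulo $F$,
$$x_j(t)=(r_{i_1}^Tb_j)r_{i_1}+\sum_{i>2q}e^{-z_it}(r_i^Tb_j)r_i .$$
By (1), the $z_i$ in this sum lie in $[n^{-2/3-\varepsilon},5]$, and
$$\sum_{i>2q}(r_i^Tb_j)^2z_i^{-3/2}\le n^{3\varepsilon/2}\ln^2n\sum_{i\le n}\frac1i\le n^{2\varepsilon}. \tag{7}$$
Since $e^{-zt}\le(zt)^{-3/4}$, it follows that $\operatorname{dist}(x_j(t),F)\le n^\varepsilon\varphi(t)$.

Now apply (5) with $d'$ interpolation points, and add to $F$ the vector $r_{i_1}$ and the $d'$ vectors $\sum_{i>2q}g_l(z_i)(r_i^Tb_j)r_i$. By (7), the distance is then at most
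$$Cd'n^\varepsilon\varphi(t)\,e^{-\mu d'},\qquad \mu=(1-3\varepsilon)\frac{3\pi^2}{4\ln n}.$$

We treat all $m$ inputs in this way, with $d'=\lfloor(d-mq-1)/m\rfloor$. When $d'<1$ we take $E_d=\{0\}$. Since $e^{\mu q}=n^{o(1)}$, (6) shows that (2) holds for $X=\{x_j(t)\}$ with
$$\delta_d=n^{3\varepsilon}e^{-\mu d/m},\qquad 0\le d\le p=\lceil4m\ln n/\mu\rceil .$$

*Union bound.* Take $\tau=n^{-2}$ in Lemma 2. Then $n\delta_p^2/\tau^2=o(1)$, and the logarithm of the product in that lemma is at most
$$p\ln2+\sum_{d\ge0}\Big((2+4\varepsilon)\ln n-\frac{\mu d}m\Big)_+\le\frac{2m}{\mu}(1+2\varepsilon)^2\ln^2n+O(\ln^2n).$$
Let $k=\lceil(1+6\varepsilon)\,2m\ln n/\mu\rceil$. There are at most $n^k$ sets of size $k$ disjoint from $D$. The probability over $O$ that one of them is controllable is therefore at most
$$\exp\Big(k\ln n-2(k-2q-m)\ln n+\frac{2m}\mu(1+2\varepsilon)^2\ln^2n+O(\ln^2n)\Big)\le e^{-c\ln^3n}.$$
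A union bound over $B$ now gives, w.h.p.,
$$N_m(A)\le k+m=\Big(\frac{1+6\varepsilon}{1-3\varepsilon}\cdot\frac{8m}{3\pi^2}+o(1)\Big)\ln^2n .$$

**Step 3. Lower bound.**

Take $B=[e_1,\dots,e_m]$, and set
$$h=\frac{\pi^2}{4(1-2\varepsilon)\ln n},\qquad d=\Big\lfloor\frac{(2/3-3\varepsilon)\ln n}{h}\Big\rfloor,\qquad t_l=n^\varepsilon e^{lh}\quad(1\le l\le d).$$
Thus $n^\varepsilon\le t_l\le n^{2/3-2\varepsilon}$. Let $X$ be the matrix whose $md$ columns are $t_l^{3/4}e^{(A-2I)t_l}b_j$. These columns lie in $\mathcal C(A,B)$.

Now write $z_i=2-\lambda_i$. By (F1), $\sum_ie^{-2z_it_l}\le Cnt_l^{-3/2}$, so the columns have norm at most $C\ln n$. We bound their volume by comparison with a continuous model.

*The continuous model.* Let $\psi(s)=\exp(3s/4-e^s)$ and $\psi_l(s)=\psi(s+\ln t_l)$. Let $H$ be the Gram matrix of the $\psi_l$ in $L^2(\mathbb R)$. The Fourier transform of $\psi$ is $\Gamma(3/4+\mathrm i\omega)$, and Stirling's formula gives
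$$c\,e^{-\pi|\omega|}\le|\Gamma(3/4+\mathrm i\omega)|^2\le Ce^{-3|\omega|}.$$
For $\alpha\in\mathbb R^d$, put $\hat\alpha(\theta)=\sum_l\alpha_le^{\mathrm il\theta}$. Plancherel's identity, restricted to $|\omega|\le\pi/h$, yields
$$\alpha^TH\alpha\ge\frac c{2\pi}\int_{-\pi}^{\pi}e^{-\pi|\theta|/h}|\hat\alpha(\theta)|^2\,d\theta .$$
In particular $H\succeq cn^{-4}I$. Apply Jensen's inequality to this integral for each vector of an orthonormal eigenbasis of $H$. The functions $|\hat\alpha|^2$ sum to $d$ over the basis, so
$$\det H\ge c^de^{-\pi^2d/(2h)}=c^dn^{-2(1-2\varepsilon)d}. \tag{8}$$

Let $J=[-(2/3-\varepsilon)\ln n,\,0]$. We claim that every $f=\sum_l\alpha_l\psi_l$ satisfies
$$\|f'\|_{L^2}\le C\ln n\,\|f\|_{L^2},\qquad\int_Jf^2\ge\tfrac12\|f\|_{L^2}^2. \tag{9}$$

We use $\|\alpha\|\le Cn^2\|f\|_{L^2}$ repeatedly. The frequencies $|\omega|>10\ln n$ contribute at most $n^{-20}\|\alpha\|^2$ to $\|f'\|_{L^2}^2$, which proves the first inequality.

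For the second, the integral of $f^2$ over $s>0$ is $o(\|f\|_{L^2}^2)$, because $t_l\ge n^\varepsilon$. To treat the region to the left of $J$, substitute $x=t_de^s$. Then $x\le n^{-\varepsilon}$ in that region, and
$$f^2\,ds=g(x)^2\sqrt x\,dx,\qquad g(x)=\sum_l\alpha_l(t_l/t_d)^{3/4}e^{-xt_l/t_d}.$$
On $[0,1]$, the function $g$ is within $\|f\|_{L^2}/n$ of its Taylor polynomial $P$ of degree $q$. By Markov's inequality for polynomials, $|P|$ is at least half its maximum on an interval of length $1/(4q^2)$. Hence
$$\max_{[0,1]}P^2\le Cq^3\int_0^1P^2\sqrt x\,dx\le Cq^3\|f\|_{L^2}^2 .$$
The region $x\le n^{-\varepsilon}$ thus contributes at most $Cq^3n^{-3\varepsilon/2}\|f\|_{L^2}^2$. This proves (9).

*Sampling at the eigenvalues.* For $\alpha=(\alpha_{jl})\in\mathbb R^{md}$, let $f=(f_1,\dots,f_m)$ with $f_j=\sum_l\alpha_{jl}\psi_l$. Whenever $z_i>0$,
$$r_i^TX\alpha=n^{-1/2}z_i^{-3/4}\,\beta_i^Tf(\ln z_i).$$
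Split $J$ into intervals $I$ of a common length $\ell\asymp\ln^{-2}n$, and let $\ln z_I$ be the left endpoint of $I$. By (F1), the indices with $\ln z_i\in I$ include at least $c\ell nz_I^{3/2}/q$ disjoint blocks of $q$ consecutive indices.

In each block choose indices of types $1,\dots,m$. Their vectors $\beta_i$ form a matrix of bounded norm, whose smallest singular value is at least $3/4$. Also $\|f(s)-f(s')\|^2\le\ell\int_I\|f'\|^2$ for $s,s'\in I$. Comparing each $f(\ln z_i)$ with $f(s)$ and averaging over $s\in I$, we obtain for these $m$ indices
$$\sum_i|\beta_i^Tf(\ln z_i)|^2\ge\frac1\ell\Big(c\int_I\|f\|^2-C\ell^2\int_I\|f'\|^2\Big)_+ .$$
Summing over blocks and intervals, and using (9), gives $\|X\alpha\|^2\ge(c/q)\int_{\mathbb R}\|f\|^2$. Equivalently,
$$X^TX\succeq(c/q)\,I_m\otimes H .$$

*Conclusion.* Divide $X$ by $C\ln n$, so that its columns have norm at most one. By (8), its singular values then have product at least $n^{-(1-2\varepsilon+o(1))md}$, and each is at most $\sqrt{md}$.

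Delete the $m$ driver rows. By interlacing, the new singular values satisfy $s'_j\ge s_{j+m}$. For $k=md-m-1$ we therefore have $s_1'\cdots s_k'\ge(n-m)^{-(1-\varepsilon)k}$. Lemma 3 with $N=n-m$, together with Lemma 1, gives w.h.p.
$$N_m(A)\ge k=\Big(\frac{4m}{\pi^2}(1-2\varepsilon)\Big(\frac23-3\varepsilon\Big)+o(1)\Big)\ln^2n .$$
Letting $\varepsilon\to0$ completes the proof. ∎

**Remark 1.** Step 3 uses fixed driver nodes. To leading order, nothing is gained by optimizing the placement of the inputs, which is the task of the heuristic in [1]. Moreover, for $m=1$ all vectors near one of $\pm r_1$ are certificates, so the reachable cone contains no line. The number of controllable nodes nevertheless diverges. The excess over the reachable subspace, observed on an example in [1], thus accounts here for the entire optimum.

**Remark 2.** The number of inputs cannot grow freely in Theorem 1. An eigenvector has constant sign on $m$ given nodes with probability $2^{1-m}$. If $m-\log_2n\to\infty$, then w.h.p. no eigenvector does, and Brammer's criterion [8] gives complete controllability.

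### B. Perturbations of an arbitrary undirected network

The upper bound $O(\ln^2n)$ requires very little randomness.

**Theorem 2.** *Fix $a>0$. Let $A=A_0+\sigma W$, where $A_0$ is any deterministic symmetric matrix with $\|A_0\|\le1$, $W$ is a GOE matrix, and $n^{-a}\le\sigma\le1$. Then w.h.p. $N_1(A)\le C\ln^2n$, where $C$ depends only on $a$.*

*Proof.* *Small rotations.* In $\mathbb R^N$, let $J$ be a Haar conjugate of the matrix with $\lfloor N/2\rfloor$ diagonal blocks $\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$ and all other entries zero. Set $R=e^{\theta J}$ with $\theta=n^{-a-3}$.

For a fixed unit vector $x$, invariance gives $Rx=\gamma x+\rho\omega$, where $\omega$ is uniform on the unit sphere of $x^\perp$ and independent of $(\gamma,\rho)$. Furthermore $\rho\ge\|Jx\|\sin\theta\ge\theta/4$, except with probability $e^{-cN}$. Project onto a $(k-1)$-dimensional subspace of $\mathcal X_S\cap x^\perp$. For $2\le k=|S|\le N/2$, this gives
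$$\mathbb P(\|P_SRx\|\le\eta)\le e^{-cN}+(C\sqrt N\,\eta/\theta)^{k-1}. \tag{10}$$
For $\eta<1/2$, a single coordinate $(Rx)_j$ obeys the same bound with exponent one. Indeed, if $x_j^2\le1/2$, it is a shift of $\rho(1-x_j^2)^{1/2}$ times one coordinate of $\omega$. Otherwise its modulus exceeds $1/2$.

We let $R$ act on $\mathbb R^n$ or on a coordinate hyperplane. Given $R$, the matrices $A$ and $RAR^T$ are Gaussian with the same covariance. Their laws therefore differ in total variation by at most
$$\sqrt n\,\|RA_0R^T-A_0\|_F/\sigma\le2n^{-2}. \tag{11}$$

*Spectral estimates.* There is $K=K(a)$ such that w.h.p. $\|A\|\le4$, $\lambda_1-\lambda_2\ge n^{-K}$, and all entries of $r_1$ have modulus at least $n^{-K}$. For the gap, we use the following result of [18]: a fixed symmetric matrix plus a GOE matrix has two or more eigenvalues in an interval $I$ with probability at most $(Cn|I|)^2$. Apply it to $A/\sigma$, and cover $[-4/\sigma,4/\sigma]$ by overlapping intervals. For the entries, apply (11) and the single-coordinate bound with $x=r_1$.

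*Certificates.* Fix $b=e_j$; the sign of a single input does not affect which sets are controllable. Choose the sign of $r_1$ so that $\alpha=r_1^Tb>0$. We use only the bounds on the norm and the gap, together with $\alpha\ge n^{-K}$ and $1-\alpha^2\ge n^{-2K}$. These are preserved by rotations fixing $b$.

Put $v=r_1-\alpha b$ and $x(t)=e^{(A-\lambda_1I)t}b$. Then $v\perp b$, $\|v\|\le1$, and
$$v^Tx(t)=\alpha\sum_{i\ge2}(r_i^Tb)^2\big(1-e^{(\lambda_i-\lambda_1)t}\big)\ge\tfrac12n^{-4K}\min(t,1).$$
Let $K'=2a+11$. Use Taylor's formula for $t\le1$, and (5) on $[n^{-K},8]$ for $t>1$. We obtain a subspace $E$ containing $v$ and $b$, of dimension at most $d=\lceil C\ln^2n\rceil$, such that
$$\operatorname{dist}(x(t),E)\le n^{-K'}v^Tx(t)\qquad(t\ge0).$$

Let $E'=E\cap b^\perp$. Suppose that $j\notin S$ and $\|P_Sw\|\ge n^{-K'}\|w\|$ for all $w\in E'$. By duality, some $y\in\mathcal X_S$ with $\|y\|\le n^{K'}$ has projection $v$ onto $E'$. Then $y-v\perp E$ and $\|y-v\|\le\|y\|$, so $y^Tx(t)\ge0$ for all $t$. Thus $S$ is not controllable.

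Now rotate $b^\perp$ by $R$, which replaces $E'$ by $RE'$. The unit sphere of $E'$ has an $n^{-K'}$-net with at most $(3n^{K'})^d$ points. Apply (10) with $k=2d+1$ and $\eta=2n^{-K'}$. The probability that some $S$ of size $k$ violates the condition above is at most
$$n^{2d+1}(3n^{K'})^d\Big(e^{-cn}+(Cn^{a+7/2-K'})^{2d}\Big)\le n^{-d}.$$
Transfer this bound to $A$ by (11), and sum over the $n$ choices of $j$. ∎

### C. Random directed networks

In a directed network, the oscillatory modes to the right of the largest real eigenvalue $\lambda_*$ raise the optimum to a power of $n$. We use three known facts on a real Ginibre matrix $A$.

**(G1)** [19], [20] W.h.p. the spectral radius is at most $1+n^{-1/2}\ln n$, and $\sqrt n(\lambda_*-1)$ is tight. By symmetry, the smallest real eigenvalue $\lambda'$ tends to $-1$ in probability.

**(G2)** [21], and [19, Section 2] for odd $n$. The real eigenvalues of $\sqrt nA$ have uniformly bounded intensity. Write $T(z)=\sum_{k\le n-2}z^k/k!$, $y=\operatorname{Im}z$ and $y'=\operatorname{Im}w$. In the open upper half-plane, the first two correlation functions of the eigenvalues of $\sqrt nA$ are
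$$\rho_1(z)=\sqrt{2/\pi}\;y\,e^{2y^2}\operatorname{erfc}(\sqrt2y)\,e^{-|z|^2}T(|z|^2)\le1/\pi,$$
$$\frac{\rho_2(z,w)}{\rho_1(z)\rho_1(w)}=1+\frac{|z-w|^2|T(zw)|^2-|z-\bar w|^2|T(z\bar w)|^2}{4yy'\,T(|z|^2)\,T(|w|^2)}.$$
By the Cauchy–Schwarz inequality, this ratio is at most $1+|z-w|^2/(4yy')$.

**(G3)** [22, Theorem 1.7] W.h.p. $A$ has an eigenvector matrix with condition number at most $n^4$.

**Theorem 3.** *Let $A$ be an $n\times n$ real Ginibre matrix. For every fixed $\varepsilon>0$, w.h.p.*
$$n^{1/4-\varepsilon}\le N_1(A)\le n^{1/4+\varepsilon}.$$

*Proof.* We may assume that $\varepsilon$ is small. Almost surely the spectrum is simple, and every $e_j$ has a nonzero component along every eigenvector.

*Lower bound.* Let $L$ be the real invariant subspace of the eigenvalues with real part larger than $\lambda_*$. Every certificate $y$ annihilates $L$. Otherwise $y^Te^{At}b=e^{st}(P(t)+o(1))$ for some $s>\lambda_*$ and some nonzero trigonometric polynomial $P$ of mean zero, and this function takes negative values.

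As in [1, Corollary 2], choose $S$ with $|S|=\dim L$ and $P_SL=\mathcal X_S$. Then $\mathcal X_S$ contains no certificate, so $N_1(A)\ge\dim L$.

For fixed $\omega>0$, let $Y$ count the eigenvalues of $\sqrt nA$ in the rectangle
$$\omega\le\operatorname{Re}z-\sqrt n\le\omega+1,\qquad 0\le\operatorname{Im}z-n^{1/4}\le n^{1/4-\varepsilon/2}.$$
There $|z|^2=n+O(\sqrt n)$, so the central limit theorem for the Poisson law gives $\rho_1\ge c(\omega)$. By (G2), $\mathbb EY\ge c(\omega)n^{1/4-\varepsilon/2}$ and $\mathbb EY(Y-1)\le(1+o(1))(\mathbb EY)^2$. Hence $Y\ge n^{1/4-\varepsilon}$ w.h.p. By (G1), the probability that $\dim L\ge Y$ is arbitrarily close to one when $\omega$ is large.

*Upper bound.* Set $\delta=n^{-1/2+\varepsilon}$. W.h.p. the spectrum lies in the disc of radius $1+\delta$, and $|\lambda_*-1|\le\delta$. The part of this disc with real part larger than $1-2\delta$ has area $O(\delta^{3/2})$. By (G2) and Markov's inequality, w.h.p. it contains at most $n^{1/4+2\varepsilon}$ eigenvalues.

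Fix $b=e_j$. Let $F$ be spanned by $b$ and the real invariant subspace of those eigenvalues, with $\lambda_*$ omitted. Let $l_*$ and $l'$ be unit left eigenvectors for $\lambda_*$ and $\lambda'$. Each is uniform on the sphere up to sign, so w.h.p. all their entries have modulus at least $n^{-2}$. Set
$$v=\frac1{2n^2}\Big(\frac{l_*}{l_*^Tb}-\frac{l'}{l'^Tb}\Big),\qquad x(t)=e^{(A-\lambda_*I)t}b .$$
Then $v\perp F$, $\|v\|\le1$ and $v^Tx(t)\ge n^{-3}\min(t,1)$. By (G3), condition (2) holds with $E_d=\{0\}$ and $\delta_d=n^8$.

Let $\lambda$ be an eigenvalue with real part at most $1-2\delta$, and put $z=\lambda_*-\lambda$. Then $\operatorname{Re}z\ge\delta$ and $|z|\le3$. Also
$$(\operatorname{Im}z)^2\le3(1+\delta-\operatorname{Re}\lambda)\le9\operatorname{Re}z,$$
so $|z|^2\le12\operatorname{Re}z$. Consequently
$$\Big|\frac{z-\sqrt\delta}{z+\sqrt\delta}\Big|^2=1-\frac{4\sqrt\delta\operatorname{Re}z}{|z+\sqrt\delta|^2}\le1-c\sqrt\delta .$$
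Use (4) with $\theta=1/n$ and $\lceil n^{1/4}\rceil$ points, all equal to $\sqrt\delta$. Each such $z$ lies in the sector, at distance at least $\delta/2$ from $\mathcal L$. Hence $\Delta(z,t)\le Cn^2\exp(-cn^{\varepsilon/2})$ for $t\ge1$.

Let $\Pi$ be the spectral projector for these eigenvalues. Let $E_p$ be spanned by the right eigenvector of $\lambda_*$, the vectors $g_l(\lambda_*I-A)\Pi b$, and $Ab,\dots,A^qb$. By (G3) for $t\ge1$ and Taylor's formula for $t\le1$, condition (2) holds with $p=\lceil2n^{1/4}\rceil$ and $\delta_p=n^{-20}$.

Apply Lemma 2 with $\tau=n^{-2}$. Some set of $k$ nodes other than $j$ is controllable with probability at most $Cn^{-k+2\dim F+11p}$. For $k=\lceil n^{1/4+3\varepsilon}\rceil$, this is $o(1/n)$. Sum over $j$ and rescale $\varepsilon$. ∎

### Application to a sample network

Consider the Kalman controllable pair
$$A=\begin{bmatrix}0&1&6\\1&0&-6\\6&-6&0\end{bmatrix},\qquad b=e_1,$$
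whose spectrum is $\{8,1,-9\}$. The impulse responses of nodes 2 and 3 are
$$x_2(t)=\tfrac12e^t-\tfrac4{17}e^{8t}-\tfrac9{34}e^{-9t},\qquad x_3(t)=\tfrac6{17}\big(e^{8t}-e^{-9t}\big).$$
The response $x_2$ is first positive and eventually negative. By Lemma 1, node 2 is controllable, although the reachable cone contains no line. The response $x_3$ is never negative, so node 3 is not controllable.

The cone of [1, Theorem 1] is generated by the vectors $(r_i^Tb)r_i$. It contains $b$ in its interior, and would therefore make $\{2,3\}$ controllable. The discrepancy arises because all modes share one input and cannot be excited separately. Theorem 1 measures this effect in large networks, where it reduces the count from $n-1$ to about $\frac8{3\pi^2}\ln^2n$.

## VI. Conclusions

We have determined the asymptotic value of the partial unilateral controllability problem on GOE networks: each of a fixed number of inputs at distinct nodes contributes $\frac8{3\pi^2}\ln^2n$ controllable nodes. For one input, the same order is an upper bound for any bounded undirected network after a small dense Gaussian perturbation. Directed Gaussian networks admit $n^{1/4+o(1)}$ controllable nodes.

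Several questions remain. The sharp constant is proved only for the GOE, and we do not know whether it persists for other weight distributions, or what replaces it on sparse graphs. Lemma 3 is an existence result, so finding an optimal node subset efficiently is also open. Finally, the control energy that such subsets require has yet to be quantified.
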